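# Finding Frequent Entities at Every Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent entities in a stream of feature vectors appear as balls containing a fraction $f$ of the data. The Hop And Count algorithm (HAC) of Alet, Chitnis, Kaelbling and Lozano-Pérez finds such balls in any metric space. It must be given a range of radii $[r_{\min},r_{\max}]$, and it uses $\Theta(m\log(r_{\max}/r_{\min}))$ words, where $m=\ln(1/(f\delta))/(\epsilon f)$ for frequency slack $\epsilon$ and failure probability $\delta$. We obtain the same guarantee for all radii at once with $O(m)$ stored points and words. We prove that $\Omega(m)$ stored points are necessary, so the dependence on $\epsilon$, $f$ and $\delta$ is optimal. We also reduce HAC's distance factor from $3$ to $1+\zeta$, for any $\zeta>0$, in Euclidean, $\ell_1$ and angular spaces. This needs no assumption on the data, and the number of stored points does not depend on the dimension.

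## 1 Introduction

A face or an object that recurs in a video produces many similar feature vectors. Alet et al. [2018] proposed to find such *entities* by solving a continuous version of the heavy hitters problem. Let $r_f(p)$ be the radius of the smallest ball around $p$ that contains a fraction $f$ of the stream. Their main theorem says that HAC, with probability $1-\delta$, puts an output within $3r_f(p)$ of every point $p$ whose radius is in a range fixed beforehand. Each output comes with a ball that is certain to be nearly dense.

HAC keeps $m$ random samples, and each sample has a counter for every radius in a geometric sequence. We show that the samples can share this work, so that a constant number of words per sample covers all radii. The resulting algorithm, *Share And Count* (SAC), makes one pass, works in any metric, and is told neither the radii nor the length of the stream. Like HAC, it never reports a sparse ball.

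We first explain the difficulty and review earlier work. We then describe the algorithm and state its guarantees and the matching lower bounds. The proofs are in Appendix A.

### 1.1 Streams with many scales

A static object may yield identical vectors, while a moving person yields widely spread ones. The radius that matters for a sample also depends on data that have not yet arrived. We therefore cannot commit to a few radii early on.

Two direct remedies are expensive. Giving each sample its own quantile sketch of distances multiplies the memory by $1/(\epsilon f)$. Estimating densities from a uniform sample costs another factor $1/\epsilon$ and no longer certifies the reported balls. Our aim is to pay neither price.

### 1.2 Related work

For discrete items, $O(1/(\epsilon f))$ counters suffice [Misra and Gries, 1982]. Counting an item from the moment it is sampled is the idea behind sticky sampling [Manku and Motwani, 2002]. HAC carries it to metric spaces, and we know of no later improvement to its guarantee. We reuse two of its ideas: an early sample in a ball sees most of that ball, and it suffices to hit a maximal family of disjoint dense balls.

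The radius $r_f(p)$ is also the neighborhood radius of individually fair clustering [Jung et al., 2020; Ebbens et al., 2024]. The algorithms in those papers are offline. Cohen et al. [2026] use a factor-3 dense ball problem with a minimum radius inside a private clustering algorithm. Zhang [2025] studies distinct counting and sampling for streams with near-duplicates in general metrics.

Nets at all scales, with the uneventful scales left implicit, are familiar from navigating nets and net-trees [Krauthgamer and Lee, 2004; Har-Peled and Mendel, 2006]. Those structures index points that are kept. We must also count discarded points at the implicit scales, and our main technical step reduces this to one-dimensional rank queries. We answer these with the sketch of Gupta et al. [2024]. Overlapping copies are a standard way to handle an unknown stream length; see Felber and Ostrovsky [2015].

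Dimension-free bounds for balls and halfspaces with a margin appear in Bourneuf et al. [2025], Ivanov et al. [2026] and Alon et al. [2026]. Ashlagi et al. [2026] show that a radius ratio of 3 is the threshold for learning balls with a margin in general metrics. Our $1+\zeta$ guarantee adapts this line of work to all radii and all prefixes of a stream. It uses the perceptron argument [Novikoff, 1962] and double sampling [Haussler and Welzl, 1987].

## 2 Problem setting

Items $x_1,x_2,\dots$ arrive from a metric space $(X,d)$. The stream does not depend on the algorithm's random choices, and repeated points count as different items. At time $N$, let $B(p,r)$ be the set of items so far within distance $r$ of $p$.

**Definition 2.1.** For $p\in X$, $r_f(p)$ is the least $r\ge0$ with $|B(p,r)|\ge fN$.

**Definition 2.2.** An *answer* is a list of outputs $(o,R)$, each consisting of an item and a radius. It is *sound* if every output has $|B(o,R)|\ge(1-\epsilon)fN$. It is *$(\alpha,\beta)$-complete* if every $p\in X$, whether in the stream or not, has an output with
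$$d(o,p)\le\alpha\,r_f(p)\qquad\text{and}\qquad R\le\beta\,r_f(p).$$

Throughout, $0<f\le1$, $0<\epsilon<1$, $0<\delta\le1/2$ and $1<\gamma\le2$. We write
$$\theta=\epsilon f,\qquad m=\frac1\theta\ln\frac1{f\delta},\qquad \kappa=\frac1{\gamma-1}\ln\frac2{\gamma-1}.$$
In these terms, HAC is sound and, with probability $1-\delta$, is $(3,2\gamma)$-complete within its range of radii. It uses $\Theta(m\log_\gamma(r_{\max}/r_{\min}))$ counters [Alet et al., 2018, Theorems 2.1 and A.6].

Put $\sigma=1+\eta=\gamma^{1/11}$, so that $\eta<1/12$. The *scales* are $0$ and the numbers $\sigma^j$ for $j\in\mathbb Z$. We measure memory in stored points and words. As in HAC, a word can hold a count, an address, or the index $\lceil\log_\sigma d(x,y)\rceil$ of a nonzero distance, and arithmetic on distances is exact.

### 2.1 Description of the algorithm

For each *horizon* $H=1,2,4,\dots$ we run one copy of the algorithm. It reads the items $x_t$ with $\theta H/8<t\le H$, answers queries at times $H/2<N\le H$, and is then discarded. We describe a single copy.

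Let $\ell\ge1$ be a parameter. The copy cuts its input into consecutive blocks of
$$w=\max\{1,\lfloor\theta H/(8\ell)\rfloor\}$$
positions, and independently draws one uniform position in each block. The last block may extend past $H$. The item at a drawn position is stored and called an *anchor*.

For an anchor $s$, let $n_s(r)$ be the number of items from $s$ onward, including $s$, that lie within distance $r$ of $s$. We want to approximate $n_s(r)$ for all $s$ and $r$. Once the anchors are drawn, everything is deterministic.

### 2.2 All radii

Let $b(s)$ be the distance from the anchor $s$ to the nearest earlier anchor, with $b(s)=\infty$ for the first anchor. We keep a pointer to that nearest anchor. A scale $\rho$ is *private* for $s$ if $\rho<\eta b(s)$. We say that $s$ *holds* $\rho$ if $\rho$ is private for $s$ or $s$ has a counter for $\rho$.

**Shared scales.** On arrival, $s$ opens a counter for each non-private scale $\rho$ that is not held by an earlier anchor within distance $\eta\rho$. The counter maintains $n_s(\rho)$ exactly. The anchor opens no counters afterwards.

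Thus, for every anchor $s$ and scale $\rho$, some holder of $\rho$ is no later than $s$ and within $\eta\rho$ of it. Let $h(s,\rho)$ be the earliest such holder.

An anchor with $b(s)=0$ opens no counters, since an earlier anchor at the same point already has a holder for every scale. In particular, there are no counters at scale $0$. Any other anchor opens finitely many, because the first anchor holds every scale.

**Private scales.** We arrange the items, from the first anchor onward, in a tree. The *parent* of $x$ is the latest anchor $s$ before $x$ such that
$$d(x,s)<2\eta b(s).$$
The first anchor always qualifies and is the root. Each anchor stores its parent and the exact size of its subtree.

A non-anchor $x$ is a leaf. We discard it after recording the *key* $(s,u)$, where $s$ is the serial number of its parent and $u$ is the least scale that is at least its distance to that parent. Keys are ordered lexicographically and inserted into quantile sketches. Lemma A.3 specifies these sketches and shows that they count the keys in any interval with error at most $\theta H/8$.

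For a scale $u$, let $T(s,u)$ consist of $s$ and the subtrees of those children of $s$ that lie within distance $u$ of $s$. The contribution of anchor children to $|T(s,u)|$ is known exactly. The remaining children correspond to the single interval of keys from $(s,0)$ to $(s,u)$. Subtracting $\theta H/8$ from the resulting estimate gives a number $\widehat T(s,u)$ with
$$|T(s,u)|-\theta H/4\le\widehat T(s,u)\le|T(s,u)|.\tag{1}$$

Finally, with $h=h(s,\rho)$, define
$$E(s,\rho)=\begin{cases}n_h(\rho)&\text{if $h$ has a counter for }\rho,\\ \widehat T(h,\sigma^4\rho)&\text{if $\rho$ is private for }h.\end{cases}$$

The whole algorithm is as follows.

```
Share And Count Processing(x), in each copy that reads x
  if there is an earlier anchor:
      s ← parent of x
      add 1 to the subtree sizes of s and its ancestors
      if x is not an anchor: insert its key
  if x is an anchor:
      store x with subtree size 1; open its counters at 0
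  add 1 to every counter (s, ρ) with d(x, s) ≤ ρ

Share And Count Query, in the copy with H/2 < N ≤ H
  for each anchor s:
      ρ ← least scale with E(s, ρ) ≥ (1 − ε) f N
      if there is one: output (s, σ^8 ρ)
```

The search for $\rho$ is finite, because $E(s,\rho)$ equals $E(s,0)$ for all small $\rho$ and is constant for all large $\rho$.

### 2.3 Guarantees

The first theorem removes HAC's restriction on $r_f(p)$ and the factor $\log(r_{\max}/r_{\min})$ in its memory.

**Theorem 2.1.** *Run SAC with $\ell=\lceil\ln(1/(f\delta))\rceil$ in any metric space. For every stream and every time $N$, the answer is always sound, and it is $(3,2\gamma)$-complete with probability at least $1-\delta$.*

*The algorithm always stores $O(m)$ points and $O(\kappa m)$ words, evaluates $O(m)$ distances per item, and returns $O(m)$ outputs. For fixed $\gamma$, its memory is $O\big(\log(1/(f\delta))/(\epsilon f)\big)$.*

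The distances commonly used for embeddings allow a better factor. A metric has *negative type* if $d(x,y)=\|\phi(x)-\phi(y)\|^2$ for some map $\phi$ into a real Hilbert space. Euclidean, $\ell_1$, Hamming and angular distances have negative type in every dimension [Deza and Laurent, 1997]. The algorithm does not need to know $\phi$.

**Theorem 2.2.** *Let $d$ have negative type and let $0<\zeta\le1$. There is a choice*
$$\ell=O\Big(\frac1{\zeta^2}\log\frac2{\zeta\epsilon f}+\log\frac1\delta\Big)$$
*for which the answer of SAC at any given time is always sound, and is $(1+\zeta,(2+\zeta)\gamma)$-complete with probability at least $1-\delta$. The resource bounds of Theorem 2.1 hold with $\ell/\theta$ in place of $m$.*

Alet et al. [2018, Theorem 2.5] obtain distance and radius factors near 1, but only for most points of infinitely separated high-dimensional Gaussians. Theorem 2.2 gives a distance factor near 1 for every stream and all points simultaneously.

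For lower bounds we use the usual *stored-point model* for general metrics (see Guha [2009]). Items are opaque tokens. The algorithm may ask for distances among the current item and the stored items, and it must output stored items. All other memory and computation are free. Both HAC and SAC work in this model.

**Theorem 2.3.** *Let $f\le1/2$, $\epsilon\le1/4$, $\delta\le1/32$, $1\le\alpha<\infty$ and $\beta<4$. Suppose an algorithm in the stored-point model returns, on every stream in every metric, a sound and $(\alpha,\beta)$-complete answer with probability at least $1-\delta$. Then it stores at least $m/192$ points in the worst case. This holds even if it knows the stream length and all nonzero distances lie in $[1,\alpha+4]$.*

So Theorem 2.1 has optimal memory for each fixed $\gamma<2$. In particular, the factor $\log(1/(f\delta))$, which can be avoided for discrete items, is necessary in metric spaces. The constants 3 and 2 cannot be lowered in general metrics either.

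**Proposition 2.4.** *Suppose $(1-\epsilon)fN>1$. There is a metric space with a stream of length $N$ on which every sound, $(\alpha,\beta)$-complete answer with at most $N-\lceil fN\rceil$ outputs has $\alpha\ge3$ and $\beta\ge2$.*

### 2.4 Implementation

Besides distance evaluations, an item costs one pass over the anchors and counters, and at most one sketch insertion in each of the $O(\log(2/\theta))$ live copies. A new anchor must also find the scales for which it opens counters. Each earlier counter rules out at most one scale, and the private scales of each earlier anchor rule out an interval. Sorting these $O(\kappa m)$ intervals gives the answer.

The magnitude of the distances matters only through the assumption that a scale index fits in a word. If words hold arbitrary reals instead, we can use the comparison-based sketch of Karnin et al. [2016]. It stores $O(\xi^{-1}\log\log(1/(\xi\delta')))$ keys and, with probability $1-\delta'$, estimates all ranks among $n$ keys within $\xi n$. Taking $\delta'=\theta\delta/16$ in Lemma A.3 adds $O(\theta^{-1}\log\log(8/(\theta\delta)))$ words. It also adds a failure probability $\delta$, which then applies to soundness as well.

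## 3 Conclusion

Frequent entities can be found at all scales with the memory that a constant range of scales already requires. In metrics of negative type, the same algorithm with more samples places an output within $(1+\zeta)r_f(p)$ of every point $p$.

Our results are theoretical and concern equally weighted items, so they do not cover the time-decayed variant of HAC. We leave open the optimal memory for radius factors $\beta\ge4$ and for metrics of negative type.

## A Appendix: proofs

The table summarizes the guarantees for fixed $\gamma$ and $\zeta$.

| Result | Metric | Radii | $(\alpha,\beta)$ | Memory |
|---|---|---|---|---|
| HAC | any | fixed range | $(3,2\gamma)$ | $\Theta(m\log(r_{\max}/r_{\min}))$ |
| Theorem 2.1 | any | all | $(3,2\gamma)$ | $O(m)$ |
| Theorem 2.2 | negative type | all | $(1+\zeta,(2+\zeta)\gamma)$ | $O(\theta^{-1}\log(1/(\theta\delta)))$ |
| Theorem 2.3 | worst case | bounded range | any $\alpha$, $\beta<4$ | $\Omega(m)$ |

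We begin with four deterministic lemmas. The first shows that there are few counters in total, although one anchor may open many.

**Lemma A.1.** *A copy with $a$ anchors has at most $2La$ counters, where $L=\lceil\log_\sigma(6/\eta^2)\rceil=O(\kappa)$.*

**Proof.** Let $P(u)$ be the largest number of anchors with pairwise distances greater than $u$. This function is nonincreasing and takes values in $[0,a]$. Fix a scale $\rho>0$. Let $V$ be its set of holders, and let $c_\rho$ be the number of them that have a counter for $\rho$.

Any two holders are more than $\eta\rho$ apart. If the later one has a counter, this is the opening rule. Otherwise its distance to every earlier anchor exceeds $\rho/\eta$. Hence $|V|\le P(\eta\rho)$.

A holder $s$ with a counter has $b(s)\le\rho/\eta$. Its nearest earlier anchor has a holder within $\eta\rho$, so some holder earlier than $s$ lies within $\rho/\eta+\eta\rho\le2\rho/\eta$ of $s$. Link $s$ to that holder. The links form a rooted forest on $V$ with $c_\rho$ non-root vertices.

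At least half of the non-root vertices have the same parity of depth. Delete the non-root vertices of that parity. Each deleted vertex is linked to one that remains, so every anchor is within $\eta\rho+2\rho/\eta\le3\rho/\eta$ of a remaining holder. Two anchors more than $6\rho/\eta$ apart cannot share such a holder. Therefore
$$P(\eta\sigma^L\rho)\le P(6\rho/\eta)\le|V|-c_\rho/2\le P(\eta\rho)-c_\rho/2.$$
Sum over $\rho=\sigma^j$ with $j$ in one residue class modulo $L$. The sum telescopes, so these scales have at most $2a$ counters. There are $L$ classes. ∎

Next we show that, at a private scale, the tree approximates a ball.

**Lemma A.2.** *Let $\rho$ be private for $s$. Then $T(s,\sigma^4\rho)$ contains every item from $s$ onward within distance $\rho$ of $s$, and is contained in $B(s,\sigma^7\rho)$.*

**Proof.** We first claim that if $c$ is any item later than $s$, and $x$ is in the subtree of $c$, then
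$$d(x,c)\le3\eta\,d(c,s).\tag{2}$$
This is clear for $x=c$. Otherwise let $c=c_0,c_1,\dots,c_j=x$ be the path down the tree. All its vertices, except possibly the last, are anchors. The parent rule gives
$$d(c_1,c_0)<2\eta b(c_0)\le2\eta\,d(c,s),$$
$$d(c_{i+1},c_i)<2\eta b(c_i)\le2\eta\,d(c_i,c_{i-1})\qquad(1\le i<j).$$
Summing, and using $2\eta/(1-2\eta)\le3\eta$, proves (2).

Apply (2) to the children of $s$. It shows that every item of $T(s,\sigma^4\rho)$ is within $(1+3\eta)\sigma^4\rho\le\sigma^7\rho$ of $s$.

Conversely, let $x$ be later than $s$ with $d(x,s)\le\rho$. Walk from $x$ to the root, and let $c$ be the last item on this walk that arrived after $s$. By (2), $d(c,s)\le\rho/(1-3\eta)$. This is at most $2\rho<2\eta b(s)$, so $s$ qualifies as a parent of $c$. The parent of $c$ is therefore no earlier than $s$. By the choice of $c$ it is no later than $s$, so it equals $s$.

Since $\eta<1/12$, we have $1/(1-3\eta)\le1+4\eta\le\sigma^4$. Thus $d(c,s)\le\sigma^4\rho$, and $x\in T(s,\sigma^4\rho)$. ∎

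We use the following result to count keys.

**Quantile sketch** [Gupta et al., 2024, Theorem 1.2]. *For $0<\xi<1$ there is a deterministic streaming algorithm that, after $n$ insertions from $\{1,\dots,U\}$, estimates the rank of any element within $\xi n$. It uses $O(1/\xi)$ words of $\log n+\log U$ bits.*

A key consists of an anchor number and a scale index, with a special lowest index for scale $0$. It can therefore be encoded in $O(1)$ words as an integer, preserving order. A query at a scale whose index does not fit in a word is made at the largest possible key below it.

**Lemma A.3.** *At any time, all live copies together have at most $48\ell/\theta$ anchors. Using $O(1/\theta)$ words in total, each copy can count its keys in any interval with error at most $\theta H/8$.*

**Proof.** At time $t$, the live horizons satisfy $t\le H<8t/\theta$. Since $w\ge\theta H/(16\ell)$, the number of blocks that a live copy has begun is at most
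$$\frac tw+1\le\frac{16\ell t}{\theta H}+\frac{8t}{\theta H}\le\frac{24\ell}{\theta}\cdot\frac tH.\tag{3}$$
Summing over the powers of two $H\ge t$ proves the first claim.

For each $i\ge0$, a copy uses a separate sketch for the keys arriving at times in $(H/2^{i+1},H/2^i]$. This sketch is created when first needed and has accuracy
$$\xi_i=2^{i/2}\theta/64.$$
Only indices with $2^i<8/\theta$ occur, so $\xi_i<1$. An interval count takes two rank queries in each sketch. Its error is at most
$$\sum_{i\ge0}2\xi_i\frac H{2^i}=\frac{\theta H}{32}\sum_{i\ge0}2^{-i/2}<\frac{\theta H}8.$$

Sketch $i$ exists at time $t$ only if $2^{-i}<2t/H$. The sketches of one copy thus take $O(\theta^{-1}\sqrt{t/H})$ words. Summing over $H\ge t$ gives $O(1/\theta)$. ∎

This establishes (1). From now on, fix the time $N$ and the copy with $H/2<N\le H$.

**Lemma A.4.** *For every anchor $s$ and scale $\rho$,*
$$n_s((1-\eta)\rho)-\theta H/4\le E(s,\rho)\le|B(s,\sigma^8\rho)|.$$

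**Proof.** Let $h=h(s,\rho)$. We have
$$n_h(\rho)-\theta H/4\le E(s,\rho)\le|B(h,\sigma^7\rho)|.$$
This is immediate for a counter, and follows from (1) and Lemma A.2 for a private scale. The anchor $h$ is no later than $s$, and $d(h,s)\le\eta\rho$. Hence $n_h(\rho)\ge n_s((1-\eta)\rho)$ and $B(h,\sigma^7\rho)\subseteq B(s,\sigma^8\rho)$. ∎

We now identify anchors that are certain to be output. Let $K$ be a set of at least $fN$ of the first $N$ items. The copy reads at least $fN-\theta H/8>\theta H/8$ of them. Call the first $q=\lceil\theta H/8\rceil$ that it reads the *head* of $K$. An anchor is *early for $K$* if it arrives no later than the last item of the head. It need not belong to $K$.

**Lemma A.5.** *If $s$ is early for $K$ and $K\subseteq B(s,D)$, then $s$ is output with radius at most $\gamma D$.*

**Proof.** At most $\theta H/8+q-1\le\theta H/4$ items of $K$ precede $s$, so $n_s(D)\ge fN-\theta H/4$. Let $\rho$ be the least scale that is at least $D/(1-\eta)$. Since $1/(1-\eta)\le\sigma^2$, we have $\rho\le\sigma^3D$, including when $D=0$. By Lemma A.4 and $H/2<N$,
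$$E(s,\rho)\ge fN-\theta H/2\ge(1-\epsilon)fN.$$
So $s$ is output with radius at most $\sigma^8\rho\le\sigma^{11}D=\gamma D$. ∎

**Proof of Theorem 2.1.** Lemmas A.1 and A.3 give the memory bounds. Processing an item needs only its distances to the anchors and the values $b(s)$. Each anchor yields at most one output. Soundness follows from the upper bound in Lemma A.4.

For completeness, consider the sets $B(p,r_f(p))$ for $p\in X$. They are subsets of $N$ items, so there are finitely many. Scan them in order of nondecreasing diameter, keeping each set that is disjoint from those already kept. At most $1/f$ sets are kept, and they do not depend on the anchors.

If $w=1$, every head contains an anchor. Otherwise $q/w\ge\ell$. A head with $q_i$ items in block $i$ then contains no anchor with probability
$$\prod_i(1-q_i/w)\le e^{-q/w}\le e^{-\ell}\le f\delta.$$
So, with probability at least $1-\delta$, every kept set has an anchor in its head.

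Assume this happens. Take any $p\in X$ and put $r=r_f(p)$. The set $B(p,r)$ shares an item $x$ with a kept set $K$, possibly itself, of diameter at most $2r$. Let $s$ be an anchor in the head of $K$. Then
$$d(s,p)\le d(s,x)+d(x,p)\le3r.$$
Also $K\subseteq B(s,2r)$, so by Lemma A.5 the anchor $s$ is output with radius at most $2\gamma r$. ∎

### A.1 Stronger guarantees for metrics of negative type

**Intuition.** The factor 3 arose because we hit only a disjoint family of balls. To remove it, we need an early anchor in a slight enlargement of every dense ball. If some enlargement is missed, a margin separates the ball from its early anchors. The perceptron argument describes a separator using few points, and there are few enough such descriptions for a union bound.

Put $J=\lceil32/\zeta^2\rceil$ and $\tau=\zeta/16$. The step size $\tau$ does not depend on the radius, which lets us treat all radii together.

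**Lemma A.6.** *Let $A\ne\emptyset$ and $Z$ be finite sets in a Hilbert space. Suppose that, for some $p$ and $r\ge0$, every $u\in A$ has $\|u-p\|^2\le r$ and every $v\in Z$ has $\|v-p\|^2>(1+\zeta)r$. Then there is a point*
$$z=u_0+\tau\sum_{i=1}^j(u_i-v_i),\qquad j\le J,\quad u_i\in A,\quad v_i\in Z,$$
*such that $\|u-z\|<\|v-z\|$ for all $u\in A$ and $v\in Z$.*

**Proof.** Start at any $z=u_0\in A$. While some pair $u\in A$, $v\in Z$ has $\|v-z\|\le\|u-z\|$, add $\tau(u-v)$ to $z$.

For such a pair, put $g=\|v-p\|^2-\|u-p\|^2$. The hypotheses give $g>\zeta r$ and $g\ge\frac\zeta2\|v-p\|^2$. Hence
$$\|u-v\|^2\le4\|v-p\|^2\le8g/\zeta.$$
Also
$$2\langle u-v,p-z\rangle=g-\big(\|v-z\|^2-\|u-z\|^2\big)\ge g.$$
The step therefore lowers $\|z-p\|^2$ by at least
$$\tau g-8\tau^2g/\zeta=\tau g/2>\zeta^2r/32.$$
Initially $\|z-p\|^2\le r$. So there are at most $J$ steps, and none if $r=0$. ∎

**Proof of Theorem 2.2.** Put $k=2J+3$ and
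$$\ell=\left\lceil5k\ln\frac{384k}{\theta}+5\ln\frac2\delta\right\rceil.$$
Soundness and the resource bounds follow as before.

Call the draw of anchors *bad* if, for some $p$, no anchor that is early for $B(p,r_f(p))$ lies within $(1+\zeta)r_f(p)$ of $p$. If the draw is not bad, Lemma A.5 with $D=(2+\zeta)r_f(p)$ gives the claimed completeness. No draw is bad when $w=1$. Assume then that $w>1$, so that $q/w\ge\ell$.

*A second sample.* Let $S$ be the set of anchors. Draw a second position independently in each block, and let $S'$ be the items at these positions up to time $N$. By (3), $|S\cup S'|\le48\ell/\theta$.

Given a bad $S$, fix a witness $p$ that depends only on $S$. Let $A$ be the set of items of $S'$ in the head of $B(p,r_f(p))$. Then $|A|$ is a sum of independent Bernoulli variables with mean $q/w\ge\ell\ge8$. By Chebyshev's inequality, $|A|\ge\ell/2$ with probability at least $1/2$.

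Suppose this occurs. Let $y$ be the last item of $A$, and let $Z$ be the set of items of $S$ no later than $y$. These anchors are early, so they are farther than $(1+\zeta)r_f(p)$ from $p$. Apply Lemma A.6 to $\phi(A)$ and $\phi(Z)$, with center $\phi(p)$ and $r=r_f(p)$, to obtain $z$. Let $y'\in A$ maximize $\|\phi(y')-z\|$. The set of items
$$Q=\{x\text{ no later than }y:\ \|\phi(x)-z\|\le\|\phi(y')-z\|\}$$
satisfies
$$Q\cap S=\emptyset\qquad\text{and}\qquad|Q\cap S'|\ge\ell/2.\tag{4}$$

*Counting descriptions.* Pad the sum defining $z$ to $J$ terms, using terms $u_0-u_0$. Then $Q$ is determined by a sequence of $k$ items of $S\cup S'$: the $2J+1$ items that define $z$, followed by $y$ and $y'$. Let $\mathcal Q$ be the family of sets obtained by these formulas from all such sequences. It depends only on $S\cup S'$ and has at most $(48\ell/\theta)^k$ members. We have shown that
$$\Pr[S\text{ is bad}]\le2\Pr[\text{some }Q\in\mathcal Q\text{ satisfies (4)}].$$

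*Swapping the samples.* Condition on the unordered pair of draws in every block. This fixes $\mathcal Q$, and independent fair coins decide which draw in each block goes to the first sample. For a fixed $Q$ to satisfy (4), at least $\ell/2$ blocks must have exactly one draw in $Q$, and each of those draws must go to $S'$. This has probability at most $2^{-\ell/2}$. Therefore
$$\Pr[S\text{ is bad}]\le2\Big(\frac{48\ell}\theta\Big)^k2^{-\ell/2}\le2\Big(\frac{384k}\theta\Big)^ke^{-\ell/5}\le\delta.$$
The middle step uses $k\ln\ell\le\ell/8+k\ln(8k)$ and $\frac{\ln2}2-\frac18>\frac15$. ∎

### A.2 Lower bounds

**Intuition.** We build about $1/f$ regions that each fall just short of being dense. A region becomes dense if a hidden fraction, roughly $\epsilon$, of its early items is close to its late items. The algorithm can notice this only if it kept one of the hidden items, and it must be right about every region.

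**Proof of Theorem 2.3.** Suppose the algorithm never stores more than $M$ points. Put
$$G=\Big\lfloor\frac1{2f}\Big\rfloor\ge\frac1{4f},\qquad a=\lceil(1-\epsilon)fN\rceil-1,\qquad c=\lceil fN\rceil-a.$$
As $N$ grows, $c/a$ tends to $\epsilon/(1-\epsilon)<2\epsilon$. Choose $N$ so large that $a>M$ and $c/(a-M)\le2\epsilon$.

*The instance.* There are $G$ regions. Region $g$ consists of a set $C_g$ of $a$ points at pairwise distance 2, and two further points $p_g$ and $y_g$. Each region is independently *active* with probability $1/2$. If it is active, $A_g$ is an independent uniform $c$-element subset of $C_g$. Otherwise $A_g=\emptyset$. For $x\in C_g$, set
$$d(p_g,x)=\begin{cases}1&x\in A_g,\\3&x\notin A_g,\end{cases}\qquad d(y_g,p_g)=1,\qquad d(y_g,x)=1+d(p_g,x).$$
The triangle inequality holds on $C_g\cup\{p_g\}$, since for distinct $x,x'\in C_g$,
$$|d(p_g,x)-d(p_g,x')|\le2\le d(p_g,x)+d(p_g,x').$$
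Attaching $y_g$ to $p_g$ by a unit edge preserves it. Finally, put points of different regions at distance $\alpha+4$, and add a filler point at that distance from everything else.

The stream lists all the sets $C_g$, then $a$ copies of each $y_g$, then $N-2Ga\ge0$ copies of the filler.

*A correct answer reveals the active regions.* If $g$ is active, then $|B(p_g,1)|=a+c\ge fN$. A complete answer therefore has an output in region $g$ with radius at most $\beta<4$. If $g$ is inactive, a ball of radius less than 4 around any item of the region contains at most $a<(1-\epsilon)fN$ items. A sound answer therefore has no such output.

*The algorithm sees too little.* By averaging, fix the algorithm's random bits so that it succeeds with probability at least $1-\delta$ on this random instance. Distances among the points of the sets $C_g$ do not depend on the sets $A_g$. Hence the set $W$ of points stored after the last $C_g$ has been read is fixed. Everything the algorithm sees afterwards is determined by the sets $A_g\cap W$.

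Put $M_g=|W\cap C_g|$. Given that $g$ is active, $A_g$ misses $W$ with probability
$$\pi_g=\prod_{i=0}^{M_g-1}\Big(1-\frac c{a-i}\Big)\ge(1-2\epsilon)^{M_g}\ge e^{-4\epsilon M_g}.$$
The best guess of whether $g$ is active, given $A_g\cap W$, is right with probability $1-\pi_g/2$. The regions are independent, so the posterior distribution factorizes. The best probability of guessing all regions correctly is thus $\prod_g(1-\pi_g/2)$.

At least $G/2$ regions have $M_g\le2M/G$. Therefore
$$1-\delta\le\exp\Big(-\frac G4e^{-8\epsilon M/G}\Big).$$
Using $-\ln(1-\delta)\le2\delta$, we obtain
$$M\ge\frac G{8\epsilon}\ln\frac G{8\delta}\ge\frac1{32\epsilon f}\ln\frac1{32f\delta}\ge\frac m{192}.$$
The last step holds because $1/(f\delta)\ge64$. ∎

**Proof of Proposition 2.4.** Take $N$ items at pairwise distance 2. For each set $A$ of $\lceil fN\rceil$ items, add a point $p_A$ at distance 1 from the items of $A$ and distance 3 from the other items. Put the added points at pairwise distance 2. Every triangle has sides $(2,2,2)$, or one side 2 and two sides in $\{1,3\}$, so this is a metric. Also $r_f(p_A)=1$ for every $A$.

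Some $A$ contains no output, so completeness at $p_A$ forces $\alpha\ge3$. A sound output has more than one item in its ball, so its radius is at least 2. This forces $\beta\ge2$. ∎
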